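\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dts}{\bar\Delta_{\mathrm{ts}}}
\newcommand{\Dva}{\bar\Delta_{\mathrm{va}}}

\title{How Much Do Versions Gain over Timestamps? Limits of Version-Aware Scheduling in Single- and Multi-Hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Version Age of Information (VAoI) counts the source versions that a receiver has not yet seen. A scheduler that observes the versions can achieve a lower VAoI than one that sees only timestamps. We study how large this gain can be for one destination, when versions follow a Bernoulli($p$) process and the costs and delays of the network do not depend on content. In the single-hop and multi-hop setups of Delfani and Pappas, the gain is at most half a version. We then run the two setups in parallel, without feedback from the route of $N$ relays. If the update interval permitted on the direct link is $c$ times the mean relaying delay, the gain is $O(1)$ for fixed $c<1$ and $\Theta(\sqrt N)$ for fixed $c>1$. For arbitrary networks, we prove two lower bounds on the VAoI. First, the gain is at most the square root of twice the best VAoI achievable with timestamps. Second, if at most one update per $D$ slots can be delivered on average and the optimal Age of Information is $(D-1)/2+H$, the gain is at most $1/2+O(\sqrt{pH\ln(2+D/H)})$. For $\ln D\ll H\ll D$ we give an explicit leading constant. A network with periodic contacts attains it within a factor of two, and a lossless line attains it exactly when also $H=D^{o(1)}$. In these two examples, the scheduler of the last hop knows the current version of the source.
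\end{abstract}

\section{Introduction}
A status update system with limited resources must choose which samples to send. The Age of Information (AoI) \cite{kaul} bases this choice on elapsed time. The VAoI \cite{yates} bases it on the number of changes at the source, so that no resources are spent on content that the receiver already has.

Delfani and Pappas \cite{dp} derive the optimal version-aware policy for a rate-constrained source that feeds a line of erasure links. In their example it needs $54\%$ fewer transmissions than a randomized policy with the same VAoI. Since this policy is optimal in its model, what remains open is how far the benefit of versions extends. The natural benchmark is the best policy that ignores versions. We call the reduction in VAoI relative to that policy the \emph{gain}.

We show that the gain is small in the model of \cite{dp}, that it is unbounded in closely related networks, and that it obeys a common limit in all networks. Our contributions are these:
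\begin{inparaenum}[1)]
\item We deduce from the formulas of \cite{dp} that the gain in their setups is at most $1/2$, for any number $N$ of relays.
\item We place their single-hop and multi-hop setups in parallel and locate a transition from bounded gain to a gain of order $\sqrt N$.
\item We bound the VAoI of every causal policy from below, in every network whose behavior does not depend on content. Up to a logarithmic factor, the gain is at most the square root of the part of the age that the update rate does not explain.
\item We construct networks that attain this bound, logarithm included, when the last hop is told the current source version. In part of the parameter range they also attain its leading constant.
\end{inparaenum}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:line} treats the setups of \cite{dp} and their combination, and Section~\ref{sec:gen} treats general networks. Sections~\ref{sec:num} and~\ref{sec:con} give numerical values and conclusions. The longer proofs are in the appendices.

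\section{Related Works}\label{sec:rel}
The closest works are \cite{dp} and its extension to relays with feedback \cite{dp2}. Their version-agnostic baselines are randomized or uniform policies. When transmissions do not depend on the versions, the average VAoI is proportional to the average AoI, as in the gossip and renewal networks of \cite{yates,kaswan}. Policies optimized for the two metrics are compared numerically for an energy-harvesting link in \cite{dpq}. We know of no earlier bound on the distance between the two optima in a general network.

Comparing count-triggered with time-triggered service at a single server is classical in queueing theory \cite{heyman}, and Proposition~\ref{prop:line} is a comparison of that kind. In remote estimation of a Wiener process, observing the signal can lower the error by a factor of three \cite{astrom,sun}. Theorem~\ref{thm:sqrt} shows that versions behave differently: the ratio of the two optima tends to one as the age grows.

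Our lower bounds use Kingman's martingale inequality \cite{kingman} and the reflected walk of Page's CUSUM test \cite{page}. The function $e^z-z$ in Appendix~\ref{app:main} is familiar from the run-length analysis of that test. Two of our constructions wait for an unusually favorable window. This idea, and the square-root-logarithmic reward that it earns, are known from optimal stopping with foresight \cite{bayraktar,ernst}; see \cite{spencer} for foresight in queues. Our schedulers do not see the future. The delay of the relays takes the place of foresight.

\section{System Model}\label{sec:model}
\textit{Versions and Ages:}
Time is slotted. The variables $\xi_0,\xi_1,\dots$ are i.i.d.\ Bernoulli($p$) with $0<p<1$, and $\xi_t=1$ means that a version is generated in slot $t$. Our $p$ is the $p_g$ of \cite{dp}. An update with timestamp $u$ carries version $V_S(u)=\sum_{s<u}\xi_s$. For $t\ge1$, let $u(t)\in\{0,\dots,t-1\}$ be the largest timestamp at the destination at the start of slot $t$. It is nondecreasing in $t$. The AoI and VAoI are
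\[
A(t)=t-u(t),\qquad \Delta(t)=V_S(t)-V_S(u(t)).
\]
Their expected averages over $t=1,\dots,T$ are $\bar A_T$ and $\bar\Delta_T$, and the upper limits as $T\to\infty$ are $\bar A$ and $\bar\Delta$.

\textit{Networks:}
A network has a random environment $\omega$, independent of the versions, and a scheduler that takes an action in each slot. Both $u(t)$ and the scheduler's observations in slot $t$ are fixed functions of $\omega$ and the earlier actions. Feasibility is any condition on the joint law of $\omega$ and the actions. An example is the \emph{rate limit} $\alpha$ of \cite{dp}: the upper limit of the expected fraction of slots in which a link is used is at most $\alpha$.

This model allows any topology, channel memory, interference, energy harvesting and feedback. It excludes networks in which the cost or delay of an update depends on its content.

\textit{Update Policies:}
We compare two classes.
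\begin{itemize}
\item A \textbf{timestamp policy} uses the time, its observations and private randomness.
\item A \textbf{version-aware policy} may also use $\xi_0,\dots,\xi_{t-1}$ in slot $t$.
\end{itemize}
Let $\Dts$ and $\Dva$ be the infima of $\bar\Delta$ over the feasible policies of each class. The gain is
\[
G=\Dts-\Dva\ge0 .
\]
Let $\bar A^*$ be the infimum of $\bar A$ over feasible timestamp policies. We assume that it is finite.

\begin{lemma}\label{lem:twin}
We have $\Dts=p\bar A^*$, and every feasible version-aware policy has $\bar A\ge\bar A^*$.
\end{lemma}
\begin{proof}
Under a timestamp policy, $u(t)$ is independent of the versions, so $\E\Delta(t)=p\,\E A(t)$. Given a version-aware policy, run it on a privately generated copy of $(\xi_t)$. The result is a timestamp policy with the same joint law of $\omega$ and the actions. It is therefore feasible and has the same AoI.
\end{proof}

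\textit{Notation:}
Put $\sigma^2=p(1-p)$, $X_s=p-\xi_s$ and $M(t)=\sum_{s<t}X_s$. Let $\mathcal F_t$ be generated by $\omega$, the private randomness and $\xi_0,\dots,\xi_{t-1}$. Then $M$ is an $(\mathcal F_t)$-martingale, $u(t)$ is $\mathcal F_t$-measurable, and
\begin{equation}\label{eq:diff}
pA(t)-\Delta(t)=M(t)-M(u(t)).
\end{equation}
We write $x\ll y$ for $x/y\to0$ and $x\sim y$ for $x/y\to1$.

\section{Analysis of the Gain in Single- and Multi-hop Setups}\label{sec:line}
\subsection{Gain on a single route}
In \cite{dp}, the source has rate limit $\alpha\in(0,1]$ on an acknowledged link with success probability $p_s$. This link is followed by $N\ge0$ relays, which transmit in every slot with success probabilities $\rho_1,\dots,\rho_N$. Erasures are independent across links and slots.

\begin{proposition}\label{prop:line}
In this network $G\le1/2$ for all parameters, and $G\to(1-p)/2$ as $\alpha\to0$.
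\end{proposition}
\begin{proof}
Put $B=1/(\alpha p_s)$, $y=B-1/p_s\ge0$ and $x=p(y+1)-1$. Let $J$ be the linear interpolation of $z(z+1)/2$ between the integers $z\ge-1$. Lemma~2 and Theorems~1 and~2 of \cite{dp} give the optimal VAoI, and for $p_g=1$ the optimal AoI. In our notation they read
\begin{equation}\label{eq:dp}
\Dva=\frac{J(x)}{pB}+p\tau,\qquad \bar A^*=\frac{J(y)}{B}+\tau,
\end{equation}
where $\tau=1/p_s+\sum_{i=1}^N1/\rho_i$. We have $0\le J(z)-z(z+1)/2\le1/8$ and $p^2y(y+1)-x(x+1)=\sigma^2(y+1)$. Hence
\[
-\frac1{8pB}\le G-\frac{(1-p)(y+1)}{2B}\le\frac p{8B}.
\]
Both claims follow from $B\ge1$ and $(y+1)/B=1-\alpha(1-p_s)$.
\end{proof}

\subsection{Gain on two parallel routes}
In the \emph{parallel network}, the source reaches the destination in two ways. The first is a direct acknowledged link with success probability $p_s$ and rate limit $\alpha$. The second is a route through $N$ relays, whose $N+1$ links are used in every slot and have success probability $\rho$. Erasures are again independent. The scheduler sits at the source, controls the direct link, and receives no feedback from the relay route.

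Let $d=(N+1)/\rho$ be the mean delay of the relay route, and let $B=1/(\alpha p_s)$ be an integer.

\begin{theorem}\label{thm:par}
Fix $p\in(0,1)$ and $p_s,\rho\in(0,1]$. In the parallel network, let $N\to\infty$ with $B/d\to c\in(0,\infty)$. If $c<1$, then $G=O(1)$. If $c>1$, then $G=\Theta(\sqrt N)$. More precisely, with $\gamma=\min\{c-1,1\}$,
\begin{equation}\label{eq:par}
(1-o(1))\frac{\sigma}{c}\sqrt{\frac{3\gamma^2-2\gamma^3}{6\pi}\,d}\ \le\ G\ \le\ \sqrt{2pd}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:par}.
\end{proof}

A direct update stops being useful once the relay route catches up, after about $d$ slots. When $B>d$, direct updates can therefore be moved at almost no cost in AoI. A version-aware source uses this freedom to send them just after bursts of versions.

\section{Analysis of the Gain in General Networks}\label{sec:gen}
\subsection{Lower bounds on the VAoI}
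For $\theta>0$ let $\psi=\ln\E e^{\theta X_0}$. Then $0\le\psi\le p\theta$, and $\psi\le p(\theta-1+e^{-\theta})\le p\theta^2/2$. Define
\[
\zeta(t)=\max_{0\le k\le t}\big[\theta(M(t)-M(k))-\psi(t-k)\big].
\]
As $k$ decreases from $t$, the exponential of the bracket is a nonnegative martingale with mean one. As in \cite{kingman}, this gives
\begin{equation}\label{eq:king}
\Prob(\zeta(t)\ge y)\le e^{-y},\qquad \E\zeta(t)\le1 .
\end{equation}

\begin{theorem}\label{thm:sqrt}
In every network, $\Dva\ge\Dts-\sqrt{2\Dts}$.
\end{theorem}
\begin{proof}
By \eqref{eq:diff}, $\theta(pA(t)-\Delta(t))\le\psi A(t)+\zeta(t)$. Hence every feasible policy has $\bar\Delta\ge(p-\psi/\theta)\bar A-1/\theta$. The coefficient of $\bar A$ is nonnegative, so Lemma~\ref{lem:twin} lets us replace $\bar A$ by $\bar A^*$. Thus $G\le\theta\Dts/2+1/\theta$. Take $\theta=\sqrt{2/\Dts}$.
\end{proof}

By Theorem~\ref{thm:par}, the order $\sqrt{\Dts}$ cannot be lowered. The bound is nevertheless weak when most of the age is caused by a rate limit, and our main result addresses that case.

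Let $D\ge1$ be an integer. A network has \emph{throughput at most $1/D$} if, under every feasible policy, the expected number of slots $t\le T$ in which $u(t)$ increases is at most $T/D+o(T)$. Its \emph{excess age} is
\[
H=\bar A^*-\frac{D-1}{2}.
\]
Identity \eqref{eq:age} below shows that $H\ge1$. The excess age accounts for transit delays and for irregular spacing of the updates.

\begin{theorem}\label{thm:main}
Every network with throughput at most $1/D$ and excess age $H$ satisfies the following.
\begin{enumerate}
\item[(a)] $G\le pH+(1-p)/2$.
\item[(b)] With an absolute constant $C$,
\[
G\le\tfrac12+C\sqrt{pH\ln(2+D/H)} .
\]
\item[(c)] If $p$ is fixed, $D\to\infty$ and $\ln D\ll H\ll D$, then
\[
G\le(1+o(1))\,\sigma\sqrt{H\ln(D/H)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The reason is that a policy with excess age $H$ must deliver almost periodically, with deviations of order $\sqrt{HD}$. For each update, it can thus choose among only about $\sqrt{D/H}$ disjoint transit windows of length $H$. The best of them contains about $\sigma\sqrt{H\ln(D/H)}$ fewer versions than an average one.

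To apply the theorem, consider an \emph{erasure mesh}. This is a finite directed graph without interference in which each node keeps its freshest update. Link $e$ is acknowledged and has success probability $\rho_e>0$ and rate limit $\alpha_e>0$. Erasures are independent across links and slots.

\begin{corollary}\label{cor:mesh}
In an erasure mesh, let $f>0$ be the maximum flow from the source to the destination under the capacities $\alpha_e\rho_e$, and let $D=\max\{1,\lfloor1/f\rfloor\}$. Let $\tau$ be the largest value of $\sum_e1/\rho_e$ along a simple path between these two nodes. Then, with an absolute constant $C'$,
\[
G\le\tfrac12+C'\sqrt{p\tau\ln(2+D/\tau)} .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:mesh}.
\end{proof}

The quantity $p\tau$ is the transit term of \eqref{eq:dp} for the slowest route. The rate limits enter the bound only through the logarithm.

\subsection{Networks that attain the bounds}
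Both constructions start with $N$ lossless links that are used in every slot, so that relay $N$ holds timestamp $t-N$ in slot $t\ge N$. The scheduler controls the last hop. A version-aware scheduler knows $V_S(t)$ in slot $t$, which here requires that version numbers be signaled separately from the data.
\begin{itemize}
\item In the \textbf{late-bottleneck line}, the last hop is one lossless link with rate limit $1/D$. This is the lossless line of \cite{dp} with the limit moved from the first hop to the last.
\item In the \textbf{contact network}, the last hop consists of $m+1$ lossless links with periodic availability, where $mN<D$. Link $0$ can be used in slots congruent to $0$ modulo $2D$. Link $i\in\{1,\dots,m\}$ can be used in slots congruent to $D+iN$ and has rate limit $1/(2Dm)$.
\end{itemize}
Both networks have throughput at most $1/D$.

\begin{theorem}\label{thm:ex}
Fix $p\in(0,1)$ and let $D\to\infty$.
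\begin{enumerate}
\item[(a)] The late-bottleneck line has $H=N+1$. If $1\ll N\ll\ln D$, then $G\sim pH$. If $\ln D\ll N\ll D^{2/3}$, then
\[
G\ge(1-o(1))\,\sigma\sqrt{H\ln(D/H^{3/2})} .
\]
If in addition $N=D^{o(1)}$, then $G\sim\sigma\sqrt{H\ln(D/H)}$.
\item[(b)] If $\ln D\ll N\ll D$, the contact network with $m=\lfloor\sqrt{D/N}/\ln(D/N)\rfloor$ has $H\sim N$ and
\[
G\ge\big(\tfrac12-o(1)\big)\,\sigma\sqrt{H\ln(D/H)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

\emph{Remark:} On a lossless line, the position of the rate limit does not affect $\Dts$. With the limit at the first hop, versions save at most $1/2$. With the limit at the last hop and $1\ll N\ll\ln D$, they remove almost the whole relaying term $pN$.

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:dp} at the parameters used in \cite{dp}. No simulation is involved. The randomized policy of \cite{dp} has VAoI $p/(\alpha p_s)$. The gain approaches $(1-p)/2=0.35$ while the VAoI itself grows without bound.

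\begin{table}[h]
\centering
\caption{Average VAoI for $p=0.3$, $p_s=0.8$ and $N=0$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & Randomized & $\Dts$ & $\Dva$ & $G$\\\hline
0.25 & 1.5 & 0.915 & 0.658 & 0.257\\
0.05 & 7.5 & 3.903 & 3.572 & 0.331\\
0.01 & 37.5 & 18.901 & 18.554 & 0.346\\\hline
\end{tabular}
\end{table}

For a target VAoI of $2$, the randomized policy needs rate $0.188$ and the optimal version-aware policy needs $0.086$, which is the saving of $54\%$ reported in \cite{dp}. By \eqref{eq:dp}, the optimal timestamp policy needs $0.102$. It thus saves $46\%$ without observing any version.

\section{Conclusion}\label{sec:con}
For Bernoulli versions and content-independent networks, we bounded how far version-aware scheduling can improve on the best timestamp policy. The gain is at most half a version in the setups of \cite{dp} and can reach order $\sqrt N$ when they are combined. In general it is limited by the square root of the excess age, up to a logarithmic factor that cannot be removed. For $\ln D\ll H\ll D$, we determined the largest possible gain within a factor of two, and exactly to leading order when $H=D^{o(1)}$. We did not determine the exact constant for larger $H$.

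\appendices

\section{}\label{app:par}
\begin{proof}[Proof of Theorem~\ref{thm:par}]
Let $\Lambda$ be a sum of $N+1$ independent geometric variables with parameter $\rho$, so that $\E\Lambda=d$ and $\operatorname{Var}\Lambda=O(N)$. Put
\begin{gather*}
\mu(w)=\E\min\{w,\Lambda\},\qquad \phi(\ell)=\textstyle\sum_{w=1}^{\ell}\mu(w),\\
q(w)=d-\mu(w)=\E(\Lambda-w)^+ .
\end{gather*}
The function $\mu$ is nondecreasing, concave and $1$-Lipschitz.

Fix $T$. Let $0=t_0<\dots<t_n=T$ consist of $0$, $T$ and the slots between them in which the direct link succeeds. Put $\ell_j=t_{j+1}-t_j$, and $w(s)=t_{j+1}-s$ for $t_j\le s<t_{j+1}$. Each attempt succeeds with probability $p_s$, so $\E n\le T/B+o(T)$.

A version generated in slot $s$ is counted in $\min\{w(s),\Lambda_s\}$ of the terms $\Delta(1),\dots,\Delta(T)$. Here $\Lambda_s$ is the time that the relay route needs to deliver this version or a later one. It has the law of $\Lambda$. Since the route is not observed, $\Lambda_s$ is independent of $(\xi_s,w(s))$. Thus
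\begin{equation}\label{eq:cost}
T\bar\Delta_T=\E\sum_{s<T}\xi_s\,\mu(w(s)).
\end{equation}

Our policies \emph{plan} one slot in every $B$, using only the versions, and transmit from each planned slot until the first success. Each success can be charged to a different planned slot, so the rate of attempts is at most $1/(Bp_s)=\alpha$. The failures after a planned slot are independent of the versions, and their mean number is below $1/p_s$. We may therefore evaluate \eqref{eq:cost} with the planned slots, at an additional cost of at most $1/p_s$ in $\bar\Delta$.

\emph{Case $c<1$.} The periodic plan gives $\Dts\le p\phi(B)/B+O(1)$. We show that $\Dva\ge p\phi(B)/B-O(1)$.

Fix $\eta\in(0,1)$ with $(1+\eta)c<1$. For large $N$ and $1\le w\le(1+\eta)B$, Chebyshev's inequality gives $\mu(w)-\mu(w-1)=\Prob(\Lambda\ge w)\ge1/2$. With $x_j=\min\{|\ell_j-B|,B\}$, summing these increments yields
\[
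\phi(\ell_j)\ge\phi(B)+\mu(B)(\ell_j-B)+\frac{\eta^2x_j^2}{16}-1 .
\]
Summed over $j$, the first two terms equal
\[
T\phi(B)/B+\big(\mu(B)-\phi(B)/B\big)(T-nB).
\]
Since $\mu(B)\ge\phi(B)/B$ and $n\le T$, we obtain
\begin{equation}\label{eq:mean}
\E\sum_j\phi(\ell_j)\ge\frac{T\phi(B)}B+\frac{\eta^2}{16}\E\sum_jx_j^2-T-o(T).
\end{equation}

By \eqref{eq:cost}, $T\bar\Delta_T=p\,\E\sum_j\phi(\ell_j)-\E\sum_sX_s\mu(w(s))$. For $s=t_j+k$ with $0\le k<\ell_j$, the number $\mu((B-k)^+)$ is $\mathcal F_s$-measurable. In the last expectation we may thus replace $\mu(w(s))$ by
\[
\mu(\ell_j-k)-\mu((B-k)^+).
\]
This weight is monotone for $k\le B$, by concavity, and also for $k\ge B$. Its absolute value is at most $\min\{|\ell_j-B|,d\}\le(d/B)x_j$.

Let $S_j^*=\max_{t_j\le t\le t_{j+1}}|M(t)-M(t_j)|$. Summation by parts bounds the contribution of interval $j$ by
\[
5(d/B)x_jS_j^*\le p\eta^2x_j^2/16+O(1)(S_j^*)^2 .
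\]
The $t_j$ are bounded stopping times, so Doob's inequality gives $\E\sum_j(S_j^*)^2\le4\sigma^2T$. With \eqref{eq:mean}, this proves the claim.

\emph{Case $c>1$.} Since $\Dts\le pd$, the upper bound follows from Theorem~\ref{thm:sqrt}. Let $Q=\sum_{w\ge1}q(w)$. Under a timestamp policy, \eqref{eq:cost} is at least $p(dT-Q\,\E n)$. Hence
\begin{equation}\label{eq:blind}
\Dts\ge pd-pQ/B .
\end{equation}

Put $g=\lfloor\min\{B-d,d\}\rfloor$ and $W=B-g\ge d$. In slot $kB$, $k\ge1$, the source computes
\[
Z=\sum_{w=1}^W(\xi_{kB-w}-p)\big(q(w)-q(w+g)\big).
\]
It plans slot $kB$ if $Z\ge0$, and slot $kB+g$ otherwise. The previous planned slot is at most $kB-W$. So all versions generated from slot $kB-W$ until the new planned slot wait for that slot.

Consider the sum of $\xi_sq(w(s))$ over these slots $s$. Under either choice, its conditional mean given $\mathcal F_{kB}$ is at least
\[
p\sum_{w=1}^Wq(w)+\sum_{w=1}^W(\xi_{kB-w}-p)\,q(w+g)+Z^+ .
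\]
The middle term has mean zero. As $W\ge d$, we have $\sum_{w>W}q(w)\le\operatorname{Var}\Lambda=O(B)$. Therefore $\Dva\le pd-(pQ+\E Z^+)/B+O(1)$, and \eqref{eq:blind} gives $G\ge\E Z^+/B-O(1)$.

Uniformly in $w$, $q(w)=(d-w)^++O(\sqrt N)$. Also $g/d\to\gamma$, so
\[
\frac{\operatorname{Var}Z}{\sigma^2d^3}\to\int_0^1\min\{y,\gamma\}^2\,dy=\gamma^2-\tfrac23\gamma^3 .
\]
Each summand of $Z$ is $O(d)$, so Lindeberg's central limit theorem applies. The normalized variables have variance one and are thus uniformly integrable. Hence $\E Z^+\sim\sqrt{\operatorname{Var}Z/(2\pi)}$, which proves \eqref{eq:par}.
\end{proof}

\section{}\label{app:main}
We first bound the values that $\zeta$ takes near a fixed slot.

\begin{lemma}\label{lem:max}
For all integers $a$ and $b\ge1$, and all $y\ge0$,
\[
\Prob\Big(\sup_{s\ge0}\Big[\zeta(s)-\frac{|s-a|}b\Big]>y\Big)\le11(1+y+\psi b)e^{-y}.
\]
\end{lemma}
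\begin{proof}
We have $\zeta(s+1)=(\zeta(s)+\theta X_s-\psi)^+$. The function $F(z)=e^z-z$ is minimized at $0$ and satisfies $\E F(z+\theta X_s-\psi)=F(z)+\psi$. Hence $F(\zeta(s))-\psi s$ is a supermartingale.

Take a window of at most $b$ consecutive slots that starts at $s_0\ge0$. Let $P$ be the probability that $\zeta$ reaches $y$ in it. On the event $\zeta(s_0)<y$, stop at the first such slot or at the end of the window. Adding the contribution of $\zeta(s_0)\ge y$, we get
\[
F(y)P\le\E F(\min\{\zeta(s_0),y\})+\psi b\le1+y+\psi b .
\]
The last step uses $F(z)\le e^z$ for $z\ge0$ and \eqref{eq:king}. Since $F(y)\ge e^y/2$, it follows that $P\le2(1+y+\psi b)e^{-y}$.

For each $k\ge0$, the slots with $kb\le|s-a|<(k+1)b$ are covered by two windows. Apply the bound to them at level $y+k$, and use $4\sum_{k\ge0}(1+k)e^{-k}<11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a feasible version-aware policy. In Steps 1 to 3, $o(1)$ refers to $T\to\infty$.

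\emph{Step 1: splitting the excess age.}
Let $t_0=1$ and $t_n=T+1$, and let $t_1<\dots<t_{n-1}$ be the slots in $\{2,\dots,T\}$ in which $u$ increases. Then $\E n\le T/D+o(T)$. Put $\ell_j=t_{j+1}-t_j$, and $v(t)=t_j$ for $t_j\le t<t_{j+1}$. Define
\[
h_1=\frac1T\E\sum_{j<n}\ell_jA(t_j),\qquad h_2=\frac1{2T}\E\sum_{j<n}(\ell_j-D)^2 .
\]
The AoI summed over interval $j$ is $\ell_jA(t_j)+\ell_j(\ell_j-1)/2$, and $\sum_j\ell_j=T$. Therefore
\begin{equation}\label{eq:age}
\bar A_T=\frac{D-1}2+h_1+h_2+\frac D2\Big(1-\frac{D\,\E n}T\Big).
\end{equation}
The last term is at least $-o(1)$, and $h_1\ge1$.

Suppose that every feasible policy satisfies
\begin{equation}\label{eq:lin}
p\bar A_T-\bar\Delta_T\le c_0+c_1h_1+c_2h_2+o(1)
\end{equation}
with $0\le c_1,c_2\le p$. Put $\bar c=\max\{c_1,c_2\}$. By \eqref{eq:age},
\[
\bar\Delta\ge(p-\bar c)\bar A+\bar c(D-1)/2-c_0 .
\]
Lemma~\ref{lem:twin} lets us replace $\bar A$ by $\bar A^*$, which gives
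\begin{equation}\label{eq:princ}
G\le c_0+\bar cH .
\end{equation}
To obtain \eqref{eq:lin}, we split \eqref{eq:diff} into $M(t)-M(v(t))$ and $M(v(t))-M(u(t))$.

\emph{Step 2: versions generated after the last arrival.}
With $S_j=M(t_{j+1})-M(t_j)$,
\begin{align*}
&\sum_{t=1}^T\big(M(t)-M(v(t))\big)\\
&\qquad=\sum_{j<n}(\ell_j-D)S_j+\sum_{s=1}^TX_s\big(v(s)+D-1-s\big).
\end{align*}
The last sum has mean zero, because $v(s)$ is $\mathcal F_s$-measurable. The $t_j$, extended by $t_j=T+1$ for $j>n$, are bounded stopping times, so $\E\sum_jS_j^2=\sigma^2T$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:after}
\frac1T\sum_{t=1}^T\E\big[M(t)-M(v(t))\big]\le\sigma\sqrt{2h_2}.
\end{equation}

The expected time average of $v(t)-u(t)$ is $h_1$. We have $M(v(t))-M(u(t))\le p(v(t)-u(t))$ and $\sigma\sqrt{2h_2}\le ph_2+(1-p)/2$. So \eqref{eq:lin} holds with $c_0=(1-p)/2$ and $c_1=c_2=p$. This proves (a).

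If $pH<16$, then (a) gives $G\le1/2+4\sqrt{pH}$. If $H>D$, then Theorem~\ref{thm:sqrt} gives $G\le\sqrt{3pH}$. Thus (b) holds in both cases, and from now on we assume $pH\ge16$ and $H\le D$.

\emph{Step 3: versions generated in transit.}
By the definition of $\zeta$,
\begin{equation}\label{eq:transit}
M(v(t))-M(u(t))\le\frac{\psi\,(v(t)-u(t))+\zeta(v(t))}\theta .
\end{equation}
We cannot apply \eqref{eq:king} at $v(t)$, since the policy chooses this slot. Instead, we compare $v(t)$ with five slots that are known in advance.

Put $b=\lceil\sqrt{HD}\rceil$ and $y_0=\ln(1+\psi b)$. Fix $t>2D$ and let $r=t-2D$. Let $a_1,\dots,a_4$ be the four points of $v(r)+D\mathbb Z$ in $(r-D,t+D]$. They are $\mathcal F_r$-measurable. Define the prediction error
\[
\epsilon(t)=\begin{cases}r-v(t),&v(t)\le r,\\ \min_i|v(t)-a_i|,&v(t)>r.\end{cases}
\]

For $s\ge r$, define $\zeta^r(s)$ like $\zeta(s)$, but with the maximum restricted to $k\ge r$. The process $\zeta^r$ is independent of $\mathcal F_r$, and $\zeta^r(s)\le\zeta(s)\le\zeta(r)+\zeta^r(s)$. Let
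\begin{align*}
R_0&=\max_{0\le s\le r}\big[\zeta(s)-(r-s)/b\big],\\
R_i&=\sup_{s\ge r}\big[\zeta^r(s)-|s-a_i|/b\big],\quad i=1,\dots,4 .
\end{align*}
Whether or not $v(t)\le r$, we have
\[
\zeta(v(t))\le\zeta(r)+\max_{0\le i\le4}R_i+\epsilon(t)/b .
\]
Each $R_i$ obeys the tail bound of Lemma~\ref{lem:max}. For $i\ge1$, this follows by conditioning on $a_i$, which is independent of $\zeta^r$, and then using $\zeta^r\le\zeta$ for each fixed value. Since $y_0\le\psi b$,
\[
\E\max_iR_i\le y_0+55\!\int_{y_0}^\infty\!(1+y+\psi b)e^{-y}dy\le y_0+110 .
\]

It remains to sum the errors. Within interval $j$, the slots $t$ with $v(t)\le t-2D$ have errors $0,1,\dots,\ell_j-2D-1$. These add up to at most $(\ell_j-D)^2/2$.

If $v(t)>r$, then $v(t)-v(r)$ is the sum of the $\ell_j$ with $t_{j+1}\in(r,t]$. The point of $v(r)+D\mathbb Z$ nearest to $v(t)$ is one of the $a_i$. So $\epsilon(t)$ is at most the sum of $|\ell_j-D|$ over these $j$, and each $j$ occurs for at most $2D$ values of $t$.

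Now use $2|\ell_j-D|/b\le1+(\ell_j-D)^2/b^2$, together with $b^2\ge HD$ and $b\ge H$. This gives
\begin{align*}
\frac1{bT}\sum_{2D<t\le T}\E\epsilon(t)&\le\frac{D\,\E n}T+\frac{2Dh_2}{b^2}+\frac{h_2}b\\
&\le1+\frac{3h_2}H+o(1).
\end{align*}
The slots $t\le2D$ contribute a bounded total. With $\E\zeta(r)\le1$, we conclude that
\begin{equation}\label{eq:sel}
\frac1T\sum_{t=1}^T\E\zeta(v(t))\le y_0+112+\frac{3h_2}H+o(1).
\end{equation}

\emph{Step 4: choosing $\theta$.}
Combine \eqref{eq:after}, \eqref{eq:transit} and \eqref{eq:sel} with $\sqrt{2h_2}\le\sqrt H/2+h_2/\sqrt H$. We obtain \eqref{eq:lin} with
\[
c_0=\frac{\sigma\sqrt H}2+\frac{y_0+112}\theta,\quad c_1=\frac\psi\theta,\quad c_2=\frac\sigma{\sqrt H}+\frac3{\theta H}.
\]
We always have $c_1\le p$. If $\theta\ge1/\sqrt{pH}$, then also $c_2\le4\sqrt{p/H}\le p$. For such $\theta$, \eqref{eq:princ} gives
\begin{equation}\label{eq:final}
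G\le\frac{\psi H+\ln(1+\psi b)}\theta+117\sqrt{pH}.
\end{equation}

Let $L=\ln(2+D/H)>1$. For (b), take $\theta=\sqrt{L/(pH)}$. Then $\psi H\le L/2$ and $\psi b\le L\sqrt{D/H}$, so $\ln(1+\psi b)\le3L/2$. Hence $G\le119\sqrt{pHL}$.

For (c), take $\theta=\sqrt{L/H}/\sigma$. Now $L\to\infty$ and $\theta\to0$, so $\psi\sim\sigma^2\theta^2/2=L/(2H)$. Both $\psi H$ and $\ln(1+\psi b)$ are then $(1+o(1))L/2$. So \eqref{eq:final} gives $G\le(1+o(1))\sigma\sqrt{HL}$, and $L\sim\ln(D/H)$.
\end{proof}

\section{}\label{app:mesh}
\begin{proof}[Proof of Corollary~\ref{cor:mesh}]
Each new timestamp at the destination has crossed a minimum cut in a successful transmission of its own. The rate of successes on link $e$ is at most $\alpha_e\rho_e$. So the throughput is at most $\min\{f,1\}\le1/D$.

Decompose a maximum flow into simple paths. Every $P=\lceil1/f\rceil\le D+1$ slots, create a token at the source, and give it a random path with probability proportional to the flow on that path. A link transmits whenever a token waits at it, and all waiting tokens cross upon a success. Each success moves at least one token, and tokens use link $e$ at rate at most $\alpha_e\rho_e$. This timestamp policy is therefore feasible.

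A node that a token has reached holds a timestamp no smaller than the creation time of the token. The mean travel time of a token is at most $\tau$. The total AoI is the sum, over slots $s\ge1$, of the time from $s$ until the destination holds a timestamp of at least $s$. Hence $\bar A^*\le(P-1)/2+\tau$, and $H\le\tau+1/2\le3\tau/2$. Since $H\ln(2+D/H)$ increases with $H$, Theorem~\ref{thm:main}(b) gives the result.
\end{proof}

\section{}\label{app:ex}
\begin{proof}[Proof of Theorem~\ref{thm:ex}]
\emph{A selection rule.}
Let $Y_1,\dots,Y_m$ be independent copies of $M(N)$, revealed in order. If no index has been accepted before step $i$, accept $i$ when $Y_i$ lies in its upper tail of probability exactly $1/(m-i+1)$. Private randomness is used to split an atom. The accepted index $I$ is uniform on $\{1,\dots,m\}$.

Put $U=-\sum_{i<I}Y_i$. Given $I$, each rejected variable is conditioned on a lower tail and has nonpositive mean. Wald's identity gives $\E\sum_{i\le I}Y_i=0$. Thus
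\begin{equation}\label{eq:wald}
\E[U\mid I]\ge0,\qquad \E U=\E Y_I .
\end{equation}

Let $y>0$ and $\pi_y=\Prob(Y_1\ge y)>0$. The conditional mean of $Y_1$ on its upper tail of probability $1/k$ is nonnegative, and it is at least $y$ when $k\ge1/\pi_y$. Averaging over $k=1,\dots,m$ gives
\begin{equation}\label{eq:tail}
\E Y_I\ge y\big(1-1/(m\pi_y)\big).
\end{equation}

If $N\ll\ln m$, take $y=pN$. Then $\pi_y=(1-p)^N=m^{-o(1)}$, so
\begin{equation}\label{eq:small}
\E Y_I\ge(1-o(1))\,pN .
\end{equation}
If $1\ll\ln m\ll N$, take $y=(1-\eta)\sigma\sqrt{2N\ln m}$ with fixed $\eta\in(0,1)$. For $\sqrt N\ll y\ll N$, the moderate deviation principle \cite[Thm.~3.7.1]{dz} gives $\ln\pi_y\sim-y^2/(2\sigma^2N)$. So $m\pi_y\to\infty$. Letting $\eta\to0$ in \eqref{eq:tail} yields
\begin{equation}\label{eq:large}
\E Y_I\ge(1-o(1))\,\sigma\sqrt{2N\ln m}.
\end{equation}

Since $\E M(t)=0$, \eqref{eq:diff} shows that for the policies below, $p\bar A-\bar\Delta$ is the time average of $-\E M(u(t))$. Incomplete periods at the ends of the horizon contribute $o(T)$ to the sum.

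\emph{(a) The late-bottleneck line.}
Every update arrives with age $N+1$. So \eqref{eq:age} gives $H\ge N+1$, as the initial interval lowers $h_1+h_2$ by only $O(1/T)$. Periodic transmission attains this value.

Let $m=\lfloor D^{1/2}N^{-3/4}\rfloor$, so that $mN\ll D$. In period $k$, apply the selection rule to
\[
Y_i=M(kD+iN)-M(kD+(i-1)N),
\]
and call the results $I_k$ and $U_k$. Transmit in slot $kD+I_kN$. This policy is causal and feasible, and different periods use disjoint sets of slots.

The update of period $k$ has timestamp $u_k=kD+(I_k-1)N$, so $M(u_k)=M(kD)-U_k$. The destination holds it for $\ell_k=D+(I_{k+1}-I_k)N$ slots. This length is independent of $M(kD)$, so \eqref{eq:wald} gives
\[
-\E[\ell_kM(u_k)]=\E[\ell_kU_k]\ge(D-mN)\,\E Y_I .
\]
By \eqref{eq:age}, the AoI of this policy exceeds $\bar A^*$ by at most $(mN)^2/(2D)\le\sqrt N/2$. Hence
\[
G\ge(1-o(1))\,\E Y_I-\sqrt N/2 .
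\]
The two lower bounds now follow from \eqref{eq:small} and \eqref{eq:large}, since $2\ln m\sim\ln(D/N^{3/2})$. Parts (a) and (c) of Theorem~\ref{thm:main} give the matching upper bounds.

\emph{(b) The contact network.}
Put $s_i=D+iN$. Using link $0$ in every period of $2D$ slots is feasible and never raises the AoI, so we may assume that it is always used. Using link $i$ alone in addition lowers the total AoI of a period by $s_i(2D-s_i)$. Using several links lowers it by at most the sum of their separate savings.

Each link $i\ge1$ can be used in at most a fraction $1/m$ of the periods on average. Consequently, every policy that uses link $0$ and exactly one other, uniformly distributed, link in each period has AoI $\bar A^*$. By \eqref{eq:age},
\[
H=N+1+\frac{\E[(IN)^2]}{2D}\sim N,
\]
because $m^2N\ll D$.

Choose the link in period $k$ by applying the selection rule to $Y_i=M(2kD+s_i)-M(2kD+s_i-N)$. The destination holds timestamp $2kD-N$ for $s_I$ slots. It then holds a timestamp $u$ with $M(u)=M(2kD+D)-U$ for $2D-s_I$ slots.

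Both $M(2kD-N)$ and $M(2kD+D)$ have mean zero and are independent of $I$. So the expected sum of $-M(u(t))$ over the period is
\[
\E[(2D-s_I)U]\ge(D-mN)\,\E Y_I .
\]
This policy has AoI $\bar A^*$, and $mN\ll D$. Hence $G\ge(1/2-o(1))\,\E Y_I$. Finally, $1\ll\ln m\ll N$ and $2\ln m\sim\ln(D/N)$, so \eqref{eq:large} completes the proof.
\end{proof}

\end{document}
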